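# Optimally stable barycenters of tissue sections under fused partial Gromov–Wasserstein transport

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A representative tissue should change little when its cohort changes little. We determine how far this is possible for the fused partial Gromov–Wasserstein (FPGW) distance with loss exponent $q$. Consider planar samples with bounded positions and features, nondegenerate spatial covariance, and mass bounded above and below. We construct a barycenter map on them that is Hölder continuous in the cohort, with exponent $1/\max(2,q)$ and a constant independent of the numbers of cells and samples. With at least two features, no averaging procedure has a larger exponent (for $q>2$, provided unequal masses are allowed). For the linear and quadratic losses, the optimal stability is thus exactly a square root. The same holds for three-dimensional slabs with a distinguished thin axis. For general bounded samples in $\mathbb R^d$, we show that the exponent cannot exceed $1/(1+\lfloor d/2\rfloor)$. Our map does not minimize the usual barycenter objective, and we prove that any map minimizing it to within a constant factor is discontinuous.

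## MAIN

Spatial omics samples have no common coordinate frame and no common list of cells. Gromov–Wasserstein (GW) methods compare such samples through their internal distances, and summarize a cohort by minimizing the average transport cost [1,2]. Wang et al. [3] use the FPGW distance [4] in this way to build region-level, patient-level and disease-level prototypes. They regard stable barycenters as a main benefit of the semi-metric property, but their main text gives no stability bound.

Existing theory does not supply one. Barycenters are Lipschitz in nonpositively curved spaces [5], whereas quadratic GW spaces are nonnegatively curved [6]. Hölder bounds for Wasserstein barycenters use a fixed frame and regularity assumptions [7]. For Wasserstein barycenters modulo isometries, recent work treats existence and consistency [8]. Selections of exact minimizers can be discontinuous on every open set of cohorts [9]. If minimization is dropped, retraction theorems for orbit spaces [10] give continuous averages, but no rate.

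Two other lines of work inform our approach. The winding-number obstruction to averaging on a circle is due to Aumann and Eckmann [11,12], and underlies topological social choice [13]. Lipschitz versions are studied in [14]. Dym, Lawrence and Siegel [15] show that point clouds have no continuous canonical orientation, and restore continuity of invariant functions by weighted averaging over orientations. Here the output must itself be a tissue, and it must reproduce the input when all samples agree.

We find the best modulus of continuity attainable by any such procedure, and construct one that attains it.

## RESULTS

### Overview

A cohort is a probability distribution on samples. A *barycenter map* assigns a sample to each cohort, and returns $\mathbb X$ when the cohort consists only of $\mathbb X$. Samples are compared by $D=\mathrm{FPGW}^{1/q}$, and cohorts by the associated 1-Wasserstein distance $\mathcal W$. We consider bounded, nondegenerate *sections* and *slabs* with at least two features, as defined in Methods. Put $\alpha=1/\max(2,q)$.

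### Sections and slabs have Hölder-stable barycenters

Theorem 1 gives a barycenter map with
$$D(B(P),B(P'))\le C\,\mathcal W(P,P')^{\alpha}.$$
Its output is again a section or a slab. Since $D$ is bounded on these classes, replacing one of $K$ equally weighted samples moves the output by $O(K^{-\alpha})$. Replacing a fraction $\eta$ of the cohort by arbitrary members of the class moves it by $O(\eta^\alpha)$. Empirical barycenters converge to the population barycenter. Two-sample cohorts give an interpolation between tissues that is jointly Hölder in the weight and both endpoints.

### No averaging procedure has a better exponent

Theorem 2 exhibits a loop of sections with diameter $O(\delta)$ that cannot be averaged continuously within distance $c\sqrt\delta$. Every continuous, order-independent average that reproduces identical inputs therefore sends some pair of $O(\delta)$-close sections a distance $c\sqrt\delta$ from both. This holds even if the output may be nonplanar, of any size and any mass. The exponent $1/2$ is thus optimal for $q\le2$. For $q>2$, unequal masses force the exponent $1/q$.

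### The same exponent governs latent-space averaging

Suppose sections are encoded by a Lipschitz map into a normed space, and a decoder defined on the convex hull of the codes reconstructs them exactly. For $q\le2$, the best possible Hölder exponent of the decoder is $1/2$, even with an infinite-dimensional latent space (Corollary 3).

## DISCUSSION

The obstruction comes from approximate symmetry. Rotating a ring of $n$ cells by one step can change it by only $n^{-2}$, while making that symmetry exact costs $n^{-1}$. The construction shows that this is the worst case. Dirichlet's approximation theorem replaces each approximate symmetry by a rotation of controlled order. Averaging over a chain of the resulting groups removes the ambiguity of alignment without creating jumps.

The results have limitations. Our barycenter pools and smooths aligned cells, so its support is larger than that of the inputs. The constants are not optimized, and we make no claim about running time or empirical performance. For volumes without a distinguished axis, and for $d\ge4$, we prove only the upper limit $1/(1+\lfloor d/2\rfloor)$ on the exponent. We do not know whether it is attained.

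## METHODS

### Modeling samples and cohorts

Fix $q\ge1$, weights $\omega_1,\omega_2,\lambda>0$, and a feature dimension $p\ge2$. A *sample* $\mathbb X=(X,d_X,\mu,\phi_X)$ is a compact metrizable space with a continuous pseudometric, a finite measure, and a continuous feature map into $\mathbb R^p$. A *plan* $\gamma:\mathbb X\to\mathbb Y$ is a measure on $X\times Y$ with marginals at most $\mu$ and $\nu$. Its cost $c(\gamma)$ is given by
$$c(\gamma)^q=\omega_1\!\int|\phi_X-\phi_Y|^q d\gamma+\omega_2\!\iint|d_X-d_Y|^q d\gamma\,d\gamma+\lambda\big(|\mu|^2+|\nu|^2-2|\gamma|^2\big).\tag{1}$$
Set $D=\inf_\gamma c(\gamma)$. Then $D^q$ is the FPGW objective in Eq. (9) of [3], with $r=1$ and $q$-th power losses.

**Euclidean samples.** These are measures on the product of the closed unit balls of $\mathbb R^d$ and $\mathbb R^p$. A point $(x,\phi)$ has position $x$ and feature $\phi$, the structural distance is $|x-x'|$, and the mean position is zero. Write $\bar\mu=\mu/|\mu|$, and let $\Sigma_\mu$ be the covariance of position under $\bar\mu$. Let $W$ be the $q$-Wasserstein distance for the ground metric $|x-x'|+|\phi-\phi'|$. Orthogonal matrices act on positions only.

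**Sections and slabs.** Fix $0<m_0\le1$ and $0<v\le1/12$. Call a Euclidean sample *nondegenerate* if $m_0\le|\mu|\le1$ and $\Sigma_\mu\succeq vI$. A *section* is a nondegenerate sample with $d=2$. A *slab* is a nondegenerate sample with $d=3$ whose smallest covariance eigenvalue is at least $v$ below the other two. Let $\mathcal S$ be either class, with samples at distance zero identified.

The notation $\lesssim$ hides constants depending only on $q,\omega_1,\omega_2,\lambda,m_0,v,d$. On any metric space, $\mathcal W$ denotes the 1-Wasserstein distance between probability measures.

### Optimal stability

**Theorem 1 (Stable barycenters).** There is a map $B$ from Borel probability measures on $\mathcal S$ to $\mathcal S$ such that $B(\delta_{\mathbb X})=\mathbb X$ and
$$D(B(P),B(P'))\lesssim\mathcal W(P,P')^\alpha,\qquad\alpha=1/\max(2,q).$$

**Theorem 2 (Obstruction).** Let $d\ge2$ and $k=\lfloor d/2\rfloor$. For every large $m$ there is a family of finite, unit-mass Euclidean samples in $\mathbb R^d$, of diameter $\lesssim m^{-k-1}$, with the following property. Let $b$ be any symmetric map from pairs in the family to arbitrary samples, with $b(\mathbb X,\mathbb X)=\mathbb X$. Then at least one of the following holds:

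1. Some value of $b$ is at distance $\gtrsim1/m$ from the whole family.
2. There are arbitrarily close pairs whose values are $\gtrsim m^{-k-1}$ apart.

The family consists of sections if $d=2$ and of slabs if $d=3$.

**Corollary 3 (Sharpness).**

(a) No barycenter map on all Euclidean samples in $\mathbb R^d$, $d\ge2$, has Hölder exponent above $1/(1+\lfloor d/2\rfloor)$.

(b) If $q\le2$ or $m_0<1$, then $\alpha$ is the largest Hölder exponent of a barycenter map on $\mathcal S$. It is also the largest exponent of an exact decoder on the convex hull of a Lipschitz encoding of $\mathcal S$ in a normed space.

(c) Any map on cohorts in $\mathcal S$ that minimizes $\int D(\cdot,\mathbb X)^q\,dP(\mathbb X)$ to within a fixed factor is discontinuous.

### Averaging modulo rotations

Let $\mathcal C$ be the set of unit-mass sections, or of unit-mass slabs whose thin axis is $e_3$. In both cases $\mathcal C$ is compact and convex. For $\theta\in\mathbb T=\mathbb R/\mathbb Z$, let $R_\theta$ rotate the first two coordinates by $2\pi\theta$. Let $Z_0=\mathcal C/\mathbb T$, with distance $\min_\theta W(\mu,R_\theta\nu)$.

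A *local rule* on a metric space $(Z,\mathrm d)$ assigns a point $A_t(P)$ to each $t>0$ and each finitely supported probability $P$ whose support has diameter at most $t$. We require two bounds, uniformly for bounded $t$:

- **(L1)** $\mathrm d(A_t(P),z)\lesssim\sqrt t$ for $z\in\operatorname{supp}P$.
- **(L2)** If $t/2\le t'\le2t$ and $\operatorname{supp}P\cup\operatorname{supp}P'$ has diameter at most $\min(t,t')$, then
$$\mathrm d(A_t(P),A_{t'}(P'))\lesssim\sqrt t\,\zeta^{1/q},\qquad\zeta=\frac{|t-t'|+\mathcal W(P,P')}{t}.$$

Fix the Jackson-type probability density $\kappa(u)\propto(\sin(\pi u/M)/u)^{2M}$, where $M$ is an integer with $2M>q+1$. It is even, has a finite $q$-th moment, and its Fourier transform vanishes outside $[-1,1]$. For a closed subgroup $H\subset\mathbb T$, let $\Pi_H$ denote averaging over the rotations in $H$.

> **Algorithm 1: Local rule on $Z_0$**
>
> **Input:** $t>0$ and $P=\sum_jw_j\delta_{[\mu_j]}$ with support of diameter at most $t$. Choose *aligned* representatives, meaning $W(\mu_j,\mu_l)\le4t$ for all $j,l$.
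>
> **1. Measure symmetry.** Put $N=t^{-1/2}$, $Q=100N$, $\rho_j(\theta)=W(\mu_j,R_\theta\mu_j)$ and $\rho=\sum_jw_j\rho_j$.
>
> **2. Build groups.** For $g\in\mathbb T$ of finite order $n$, put
> $$e(g)=\max\Big\{\frac nQ,\ \min_{\tau\in\mathbb R}\max\Big(\frac{\rho(g+\tau)}{10t},\,nQ|\tau|\Big)\Big\}.$$
> For $s\in[1,2]$, let $F_s$ be the finite group generated by $\{g:e(g)\le s\}$. Set $H_s=F_s$ if $s|F_s|\le N$, and $H_s=\mathbb T$ otherwise.
>
> **3. Correct the alignment.** If $H_1=\mathbb T$, put $b_l=0$. Otherwise let $S_{jl}(u)=\{\theta:W(\mu_j,R_\theta\mu_l)\le u\}$, and let $\langle\theta\rangle\in\mathbb R$ be the signed offset of $\theta$ from the nearest element of $H_1$. Put
> $$a_{jl}=\frac1{2t}\int_t^{2t}\big(\max\langle S_{jl}(u)\rangle+\min\langle S_{jl}(u)\rangle\big)\,du,\qquad b_l=\sum_jw_ja_{jl}.$$
>
> **4. Smooth.** Put $\tilde\mu_l=\int R_{u/N}\mu_l\,\kappa(u)\,du$.
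>
> **Output:** the class $A_t(P)$ of $\int_1^2\nu_s\,ds$, where $\nu_s=\sum_lw_l\,\Pi_{H_s}R_{b_l}\tilde\mu_l$.

**Proposition 4.** Algorithm 1 is well defined and is a local rule on $Z_0$. It commutes with reflection of the first coordinate and, for slabs, with reflection of the third.

Note A relates FPGW to rigid alignment. Note B proves Proposition 4, Note C proves Theorem 1, and Note D proves Theorem 2 and Corollary 3.

## SUPPLEMENTARY NOTES

### A. Composition and rigid alignment

Given plans $\beta:\mathbb X\to\mathbb Y$ and $\gamma:\mathbb Y\to\mathbb X'$, disintegrate both over the measure $\nu$ of $\mathbb Y$ into subprobability kernels $\beta_y,\gamma_y$. Define $\beta\gamma=\int\beta_y\otimes\gamma_y\,d\nu(y)$. This is composition of sub-Markov operators, so it is associative and $(\beta\gamma)^\top=\gamma^\top\beta^\top$. The next lemma is the usual gluing argument (compare [4]).

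**Lemma A1.** $c(\beta\gamma)\le c(\beta)+c(\gamma)$. In particular, $D$ is a pseudometric.

*Proof.* Put $f(y)=|\beta_y|$ and $g(y)=|\gamma_y|$. Integrating $ff'+gg'\le1+ff'gg'$ against $\nu\otimes\nu$ gives $|\beta|^2+|\gamma|^2\le|\nu|^2+|\beta\gamma|^2$. So the mass term of (1) is subadditive, and so is its $q$-th root. The glued measure on triples has two-fold marginals dominated by $\beta$ and $\gamma$. By Minkowski's inequality, the $q$-th roots of the other two terms are also subadditive. The triangle inequality for the $\ell^q$ norm on $\mathbb R^3$ combines the three bounds. ∎

The next lemma uses double centering, as in classical scaling [16]. A related estimate for balanced quadratic GW appears in [17].

**Lemma A2.** Let $\gamma$ be a plan of cost $\varepsilon$ between nondegenerate samples $\mu,\nu$ in $\mathbb R^d$. Then $\big||\mu|-|\nu|\big|\lesssim\varepsilon^q$. Adding mass $\lesssim\varepsilon^q$ to $\gamma/\max(|\mu|,|\nu|)$ gives a coupling $\pi$ of $\bar\mu,\bar\nu$ such that, for some $U\in O(d)$,
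$$\big\||x-Uy|+|\phi_X-\phi_Y|\big\|_{L^q(\pi)}\lesssim\varepsilon .$$

*Proof.* The mass term is at least $\lambda m_0(|\mu|+|\nu|-2|\gamma|)$, which gives both mass bounds. Couple the remaining mass arbitrarily. Positions and features are bounded, so under $\pi$ the feature error and the distortion of distances have $L^q$ norm $\lesssim\varepsilon$.

Subtracting row and column means from $|x-x'|^2-|y-y'|^2$ gives $-2E$, where $E=\langle x,x'\rangle-\langle y,y'\rangle$. Hence $\|E\|_{L^q(\pi\otimes\pi)}\lesssim\varepsilon$. Integrating $E\,x'$ in the primed variable yields $\|x-Ty\|_{L^q(\pi)}\lesssim\varepsilon$, where $T=\Sigma_\mu^{-1}\int xy^\top d\pi$ is bounded.

It follows that $y^\top(T^\top T-I)y'$ has $L^1$ norm $\lesssim\varepsilon$. Integrating against $yy'^\top$ gives $\|\Sigma_\nu(T^\top T-I)\Sigma_\nu\|\lesssim\varepsilon$. An orthogonal polar factor $U$ of $T$ then satisfies $\|T-U\|\le\|T^\top T-I\|\lesssim\varepsilon$. ∎

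Let $G=O(2)$ for sections and $G=O(2)\times O(1)$ for slabs. For $\bar\mu,\bar\nu\in\mathcal C$ we obtain
$$D(\mu,\nu)\asymp\big||\mu|-|\nu|\big|^{1/q}+\min_{U\in G}W(\bar\mu,U\bar\nu).\tag{2}$$
For the upper bound, multiply an optimal coupling by the smaller mass. For the lower bound, use Lemma A2. In the slab case, $\|\Sigma_\mu-U\Sigma_\nu U^\top\|\lesssim\varepsilon$, and the eigenvalue gap puts $Ue_3$ within $O(\varepsilon)$ of $\pm e_3$. So $U$ is within $O(\varepsilon)$ of $G$.

### B. Proof of Proposition 4

We repeatedly use the joint convexity of $W^q$ under mixtures. Each $\rho_j$ is even and subadditive, with $\rho_j(\theta)\le2\pi|\theta|$. Since rotations commute, $\rho_j$ depends only on $[\mu_j]$, and $|\rho_j-\rho|\le2t$. The groups $H_s$ increase with $s$.

**Step 1: the output is well defined.** This is clear if $H_1=\mathbb T$, so assume $|H_1|\le N$.

By Dirichlet's theorem, every $\theta$ can be written as $g+\tau$, where $g$ has order $n\le Q$ and $n|\tau|\le1/Q$. If $\rho(\theta)\le10t$, then $e(g)\le1$, so $g\in H_1$. Distinct elements of $H_1$ are at least $100/Q$ apart. Therefore
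$$\rho(\theta)\le10t\quad\Longrightarrow\quad\langle\theta\rangle\text{ is uniquely defined and }|\langle\theta\rangle|\le1/Q.\tag{3}$$
For $t\le u\le3t$, the set $S_{jl}(u)$ is nonempty and compact. Its elements satisfy $\rho_l\le7t$, so (3) applies to them. Thus $|a_{jl}|,|b_l|\le1/Q$.

Let $R_{\theta_l}\mu_l$ be another aligned system. After a common rotation, we may take $\theta_1=0$. Then $\rho_l(\theta_l)\le8t$, so $\theta_l=g_l+\tau_l$ with $g_l\in H_1$ and $|\tau_l|\le1/Q$.

The set $S_{jl}(u)$ is translated by $\theta_j-\theta_l$. For $\theta$ in it, the numbers $\langle\theta+\theta_j-\theta_l\rangle$ and $\langle\theta\rangle+\tau_j-\tau_l$ are congruent modulo $H_1$ and differ by at most $4/Q$, so they are equal. Hence $b_l$ changes by $\bar\tau-\tau_l$, where $\bar\tau=\sum_jw_j\tau_j$. The measure $R_{b_l}\tilde\mu_l$ is therefore rotated by $\bar\tau+g_l$. Every $\Pi_{H_s}$ absorbs $g_l$, and the output changes only by the common rotation $R_{\bar\tau}$.

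Splitting an atom of $P$ into repeated entries also leaves the output unchanged. Reflection of the first coordinate preserves $\rho$ and $H_s$ and negates $S_{jl}$ and $b_l$. Since $\kappa$ is even, it commutes with the algorithm. Reflection of the third coordinate commutes with every step.

**Step 2: the groups move the smoothed samples little.** Put $\tilde\rho_j(\theta)=W(\tilde\mu_j,R_\theta\tilde\mu_j)$. This function is subadditive and at most $\rho_j$. We claim that
$$\tilde\rho_j(\sigma)\lesssim\sqrt{\rho_j(\ell)/N}\qquad\text{whenever }|\sigma|\le|\ell|\le2/Q.\tag{4}$$

Assume $\ell\ne0$, and let $NV$ have density $\kappa$. The nonconstant Fourier coefficients of $V$ modulo $\ell$ are values of $\hat\kappa$ at nonzero multiples of $1/(N\ell)$, and these vanish. So $V$ and $V+\sigma$ are both uniform modulo $\ell$. We can therefore couple $V$ with a copy $V'$ of $V+\sigma$ so that $V-V'\in\ell\mathbb Z$. Subadditivity gives
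$$\tilde\rho_j(\sigma)\le\frac{\|V-V'\|_{L^q}}{|\ell|}\,\rho_j(\ell)\lesssim\frac{\rho_j(\ell)}{N|\ell|}.$$
Also $\tilde\rho_j(\sigma)\lesssim|\ell|$. The geometric mean of these two bounds is (4).

Now let $g$ have order $n$ and $e(g)\le2$. Then $n\le2Q$, and there is $\tau$ with $|n\tau|\le2/Q$ and $\rho_j(g+\tau)\le22t$. Hence $\rho_j(n\tau)\le22nt$. For $0\le i<n$, write $ig=i(g+\tau)-i\tau$ and apply (4) with $\ell=n\tau$:
$$\tilde\rho_j(ig)\lesssim nt+\sqrt{nt/N}\lesssim\sqrt t\,\sqrt{n/N}.\tag{5}$$

Build $F_s$ by adjoining such generators one at a time, skipping redundant ones. The group order at least doubles at each step, and is at least the order of the newest generator. If $H_s$ is finite, the bounds (5) therefore sum geometrically.

If $H_s=\mathbb T$, stop when the order first exceeds $N/2$. The last generator has order at most $2Q$, so the sum is $\lesssim\sqrt t$. Every angle is within $1/N=\sqrt t$ of the group obtained. In both cases,
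$$\max_{g\in H_s}\tilde\rho_j(g)\lesssim\sqrt t\,\sqrt{\min(|H_s|,N)/N}.\tag{6}$$

Finally, $W(\tilde\mu_l,\mu_l)\lesssim1/N$ and $|b_l|\le1/Q$. With (6), this gives $W(\nu_s,\mu_j)\lesssim\sqrt t$ for all $s$ and $j$, which proves (L1).

**Step 3: the groups of nearby cohorts interleave.** By (L1), it suffices to prove (L2) when $\zeta$ is below a small constant. Using an optimal coupling, write
$$P=\sum_jw_j\delta_{[\mu_j]},\qquad P'=\sum_jw_j\delta_{[\mu'_j]},\qquad\sum_jw_jh_j\le\zeta t,$$
where $h_j\le\min(t,t')$ is the distance from $[\mu_j]$ to $[\mu_j']$. Choose each $\mu_j$ within $\min(t,t')$ of $\mu_1$, and each $\mu_j'$ with $W(\mu_j,\mu'_j)=h_j$. Both systems are aligned. Primes will denote the objects built from $(t',P')$.

We have $|\rho-\rho'|\le2\zeta t$ and $N'/N=1+O(\zeta)$. Thus $|e(g)-e'(g)|\lesssim\zeta$ whenever either value is at most $2$. The thresholds for replacing a group by $\mathbb T$ also differ by a factor $1+O(\zeta)$. So, for $\eta=C\zeta$ with $C$ large enough,
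$$H_{s-\eta}\subset H'_s\subset H_{s+\eta}\qquad(1+\eta\le s\le2-\eta).\tag{7}$$

**Step 4: the outputs are close.** First, $W(\tilde\mu_l,\tilde\mu'_l)\lesssim h_l+\zeta\sqrt t$. Fix $s$ in the range of (7).

Suppose $H_{s+\eta}$ is finite. It has order at most $N$ and contains both $H_1$ and $H_1'$. Hence the two offset functions agree wherever (3) applies for both cohorts. Moreover, $S_{jl}(u)\subset S'_{jl}(u+h_j+h_l)$, and the same holds with the cohorts exchanged. Shifting the variable in the integrals defining $a_{jl}$ and $a'_{jl}$ gives
$$|a_{jl}-a'_{jl}|\lesssim Q^{-1}\big(\zeta+(h_j+h_l)/t\big).$$
The shift is needed only when $h_j+h_l\le t/10$, since otherwise the bound follows from (3). Consequently $|b_l-b'_l|\lesssim\sqrt t\,(\zeta+h_l/t)$. As $h_l\le t$,
$$\sum_lw_l\,W(R_{b_l}\tilde\mu_l,R_{b'_l}\tilde\mu'_l)^q\lesssim t^{q/2}\zeta .$$
The operators $\Pi_{H_s}$ and $\Pi_{H'_s}$ coincide unless $H_{s-\eta}\ne H_{s+\eta}$. In that event, (6) for $H_{s+\eta}$ bounds the effect of each on the measures $R_{b_l}\tilde\mu_l$. Therefore
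$$W(\nu_s,\nu'_s)^q\lesssim t^{q/2}\Big[\zeta+\mathbf 1_{\{H_{s-\eta}\ne H_{s+\eta}\}}\Big(\frac{\min(|H_{s+\eta}|,N)}N\Big)^{q/2}\Big].\tag{8}$$

Inequality (8) also holds if $H_{s+\eta}=\mathbb T$. When $H_{s-\eta}=\mathbb T$, the rotations $b_l,b_l'$ are absorbed by the averaging. Otherwise the bound $W(\nu_s,\nu'_s)\lesssim\sqrt t$ from Step 2 suffices.

For each group $H$ in the chain, the set of $s$ with $H_{s-\eta}\ne H_{s+\eta}=H$ has length at most $2\eta$. The finite groups in the chain have orders at most $N$ that at least double at each step. So the last factor in (8) has bounded sum over the chain. Integrating (8), and using Step 2 on the two end intervals, gives $\int_1^2W(\nu_s,\nu'_s)^q\,ds\lesssim t^{q/2}\zeta$. This proves (L2). ∎

### C. Proof of Theorem 1

Write $\operatorname{clip}(x)=\min(1,\max(0,x))$.

**Lemma C1 (Reflections).** Suppose a local rule on $(Z,\mathrm d)$ commutes with an isometric involution $\sigma$. Then $Z/\sigma$ has a local rule. The new rule commutes with every isometry that commutes with $\sigma$ and with the original rule.

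*Proof.* The function $f([z])=\mathrm d(z,\sigma z)$ is 2-Lipschitz on $Z/\sigma$. Given $(t,P)$, put $\bar f=\int f\,dP$, so that $|f-\bar f|\le2t$ on the support. Lift the support to a set of diameter at most $2t$, and call the lifted measure $\hat P$. Define
$$\xi=\tfrac12\operatorname{clip}(7-\bar f/t),\qquad P^*=(1-\xi)\hat P+\xi\,\sigma\hat P,$$
and output the class of $A_{20t}(P^*)$.

If $\xi>0$, then $f\le9t$ on the support. So the support of $P^*$ always has diameter at most $11t$. If $\bar f\le6t$, then $\xi=1/2$ and $P^*$ does not depend on the lift. If $\bar f>6t$, then $f>4t$ on the support, so the lift is unique up to applying $\sigma$ to all of it. The output is therefore well defined. The commutation claim and (L1) follow.

For (L2), put $t_0=\min(t,t')$ and lift the union of the two supports with diameter at most $2t_0$. Suppose $\xi$ or $\xi'$ is positive. Then $f\le16t_0$ on the union, the lift together with its mirror image has diameter at most $18t_0$, and $|\xi-\xi'|\lesssim\zeta$. If both vanish, the mirror image is not used.

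If $f\le3t_0$ somewhere on the union, then $\xi=\xi'=1/2$ and $\mathcal W(P^*,P'^*)\le\mathcal W(P,P')$. Otherwise the lift is isometric, and $\mathcal W(P^*,P'^*)\lesssim\mathcal W(P,P')+t|\xi-\xi'|$. In both cases, (L2) on $Z$ gives the claim. ∎

Apply Lemma C1 once for sections and twice for slabs. This gives a local rule $A$ on the compact space $Z=\mathcal C/G$ with its quotient distance $\mathrm d$.

**Removing the diameter restriction.** For a finitely supported probability $P$ on $Z$, put
$$F(z)=\int\mathrm d(z,y)\,dP(y),\qquad\Delta=\int F\,dP.$$
If $\Delta=0$, then $P=\delta_z$, and we set $B_0(P)=z$. Otherwise let
$$\chi=\operatorname{clip}(3-F/\Delta),\qquad P^\circ=\frac{\chi P}{\int\chi\,dP},\qquad B_0(P)=A_{10\Delta}(P^\circ).$$
Markov's inequality gives $\int\chi\,dP\ge1/2$. Since $\mathrm d(z,z')\le F(z)+F(z')$, the support of $P^\circ$ has diameter at most $6\Delta$.

Let $h=\mathcal W(P,P')$. Then $|F-F'|\le h$ and $|\Delta-\Delta'|\le2h$. Any point of $\operatorname{supp}P^\circ$ is within $3\Delta+3\Delta'+h$ of any point of $\operatorname{supp}P'^\circ$, where we take $P^\circ=P$ for a Dirac mass. If $h\ge\Delta/100$, then (L1) gives $\mathrm d(B_0(P),B_0(P'))\lesssim\sqrt h$.

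If $h<\Delta/100$, the union of these supports has diameter at most $7\Delta$. In Kantorovich duality we may therefore restrict to 1-Lipschitz functions $f$ with $|f|\le7\Delta$. The function $\chi$ is $1/\Delta$-Lipschitz, $\chi f$ is 8-Lipschitz, and $|\chi-\chi'|\lesssim h/\Delta$. Hence
$$\Big|\int\chi f\,dP-\int\chi'f\,dP'\Big|\lesssim h,\qquad\Big|\int\chi\,dP-\int\chi'\,dP'\Big|\lesssim h/\Delta .$$
Thus $\mathcal W(P^\circ,P'^\circ)\lesssim h$, and (L2) gives
$$\mathrm d(B_0(P),B_0(P'))\lesssim\sqrt\Delta\,(h/\Delta)^{1/q}\lesssim h^\alpha .$$
The last inequality uses $h\le\Delta$ when $q\le2$, and the boundedness of $\Delta$ when $q>2$. By density and completeness, $B_0$ extends to all Borel probabilities with the same bound.

**Restoring mass.** For a cohort $P$ on $\mathcal S$, apply $B_0$ to the law of the normalized samples and multiply the output by the mean mass. Call the result $B(P)$. It reproduces Dirac cohorts. By (2), cohorts at distance $h$ have normalized laws at distance $\lesssim h$. Since $D$ is bounded, their mean masses also differ by $\lesssim h$. Applying (2) again gives $D(B(P),B(P'))\lesssim h^{1/q}+h^\alpha\lesssim h^\alpha$. ∎

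### D. Proofs of Theorem 2 and Corollary 3

**The loop.** By Bertrand's postulate, choose distinct odd primes $n_1,\dots,n_k$ in $(m,2^km]$. Put $n=\prod_in_i\asymp m^k$, and let $\Omega_i$ be the group of $n_i$-th roots of unity. Identify the first $2k$ coordinates with $\mathbb C^k$. The sample $\mathbb X_u$ has the following parts:

- for each $i$, a *ring* $\Omega_i$ in the $i$-th complex coordinate;
- a *grid* $\{z/(2\sqrt k):z\in\prod_i\Omega_i\}$;
- if $d$ is odd, a pair of *poles* $\pm e_d/2$.

The parts have equal masses summing to one, each spread uniformly. Features lie in $\mathbb C\subset\mathbb R^p$. Each ring and each pole carries its own fixed label on the unit circle. The grid point indexed by $z$ has feature
$$m^{-1}e^{2\pi\mathrm iu/n}\psi(z),\qquad\psi(z)=z_1\cdots z_k .$$

The mean position is zero, and the covariance is bounded below in terms of $d$, so Lemma A2 applies. The covariance is $\frac5{16}I$ for $d=2$ and $\operatorname{diag}(\frac5{24},\frac5{24},\frac1{12})$ for $d=3$. These samples are therefore sections and slabs, respectively.

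By the Chinese remainder theorem, $\psi$ is an isomorphism from $\prod_i\Omega_i$ onto the $n$-th roots of unity. Let $g_j$ be coordinatewise multiplication by $\psi^{-1}(e^{2\pi\mathrm ij/n})$. It is an isomorphism from $\mathbb X_{u+j}$ to $\mathbb X_u$. The identity plan $\mathbb X_u\to\mathbb X_{u'}$ costs $\lesssim|u-u'|/(mn)$. Thus $(\mathbb X_u)_{0\le u\le1}$ is a loop of diameter $\lesssim m^{-k-1}$.

Fix a small constant $\eta$, with $6\eta<1/(k+2)$ in particular. Put $r=c_0/m$, where $c_0$ is sufficiently small in terms of $\eta$.

**Lemma D1.** Every plan $\gamma:\mathbb X_0\to\mathbb X_0$ of cost at most $r$ gives mass at least $1-2\eta$ to the graph of $g_j$, for a unique integer $j=j(\gamma)$ with $|j|<n/10$.

*Proof.* By Lemma A2 and Markov's inequality, there is $U\in O(d)$ such that $\gamma$ gives mass at least $1-2\eta$ to *good* pairs, meaning pairs with
$$|y-Ux|\le\eta/m,\qquad|\phi(x)-\phi(y)|\le\eta/m .$$
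Because of the labels, good pairs preserve each part and fix the poles.

On ring $i$, choose good pairs $(x,y)$ and $(x',y')$ with the angle between $x$ and $x'$ in $[\pi/3,2\pi/3]$. The chord length $|x-x'|$ differs by $\gtrsim1/m$ from every other chord length of the ring, so $|y-y'|=|x-x'|$. Some rotation or reflection of the ring therefore sends $x,x'$ to $y,y'$.

Let $g$ be the product of these ring symmetries, fixing $e_d$ if $d$ is odd. Then $\|U-g\|\lesssim\eta/m$. The map $g$ permutes the positions, which are $\gtrsim1/m$ apart. So every good pair satisfies $y=gx$.

It follows that $|\psi(gz)/\psi(z)-1|\le\eta$ on all but an $O(\eta)$ fraction of the grid. If $g$ reflected ring $i$, then with the other coordinates fixed, this ratio would be a constant times $z_i^{-2}$. It would run through $n_i$ equally spaced points of the circle, a contradiction. Hence $g=g_j$ with $|e^{2\pi\mathrm ij/n}-1|\le\eta$, and we may take $|j|<n/10$.

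Two graphs of mass at least $1-2\eta$ share a grid pair, which gives uniqueness. ∎

**An integer attached to pairs of plans.** Let $\mathbb Y$ be any sample, with measure $\nu$. For plans $\beta,\gamma:\mathbb X_0\to\mathbb Y$ of cost at most $r/2$, put $[\beta,\gamma]=j(\beta\gamma^\top)$. This has three properties.

*(P1) Additivity:* $[\beta_1,\beta_2]+[\beta_2,\beta_3]=[\beta_1,\beta_3]$. In particular, $[\beta,\beta]=0$.

Complete the three kernels over $Y$ to probability kernels by adding a dummy point, and integrate their product against $\nu$. This gives a measure on triples $(x_1,x_2,x_3)$. For each $i$, the event that $x_i$ is not the dummy has mass at most $1$. Each event $x_l=g_{[\beta_i,\beta_l]}x_i$, with both points genuine, has mass at least $1-2\eta$. Any two of these three events share an index, so their common intersection has mass at least $1-6\eta$. It therefore contains a triple with $x_1$ in the grid. This proves the identity modulo $n$, and the bounds $|j|<n/10$ give equality.

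*(P2) Invariance:* if $c(\beta),c(\gamma)\le r/4$ and $\pi:\mathbb Y\to\mathbb Y'$ has cost at most $r/8$, then $[\beta\pi,\gamma\pi]=[\beta,\gamma]$.

Indeed,
$$[\beta\pi,\gamma\pi]=[\beta,\gamma\pi\pi^\top]=[\beta,\gamma]+[\gamma,\gamma\pi\pi^\top],$$
and the last term equals $[\gamma\pi,\gamma\pi]=0$.

*(P3) Cheap self-plans act trivially:* if $c(\beta)\le r/8$ and $\pi:\mathbb Y\to\mathbb Y$ has cost at most $r/(8n)$, then $[\beta,\beta\pi]=0$.

By (P1) and (P2), $n[\beta,\beta\pi]=[\beta,\beta\pi^n]$, and the right side has absolute value below $n/10$.

**Proof of Theorem 2.** For each sample $\mathbb Y$ with $D(\mathbb X_0,\mathbb Y)<r/10$, choose a plan $\beta_{\mathbb Y}:\mathbb X_0\to\mathbb Y$ of cost below $r/10$. For $\mathbb X_u$ with $0\le u<1$, choose the identity plan, which is allowed when $m$ is large.

Put $\delta=r/(100n)$. If two such samples are joined by a plan $\pi:\mathbb Y\to\mathbb Y'$ of cost below $\delta$, define
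$$J(\mathbb Y,\mathbb Y')=[\beta_{\mathbb Y}\pi,\beta_{\mathbb Y'}].$$
Around a closed chain of $l\le3$ steps starting at $\mathbb Y$, properties (P1) and (P2) show that the values of $J$ sum to $[\beta_{\mathbb Y}\pi_1\cdots\pi_l,\beta_{\mathbb Y}]$. This is zero by (P3). Hence $J$ does not depend on $\pi$, is antisymmetric, and sums to zero around triangles.

For large $M$, consider the closed chain $\mathbb X_0,\mathbb X_{1/M},\dots,\mathbb X_{1-1/M},\mathbb X_0$. Use identity plans for all steps but the last, and $g_1$ for the last. The values of $J$ sum to $1$.

If some value of $b$ is at least $r/10$ from $\mathbb X_0$, alternative 1 holds. Suppose instead that all values are closer. Triangulate the $M\times M$ grid of the unit square with diagonals parallel to the main diagonal, and label the vertex $(u,u')$ by $b(\mathbb X_u,\mathbb X_{u'})$, reading indices modulo $1$.

Suppose the labels on every edge were less than $\delta$ apart. Then the sum of $J$ along the main diagonal would equal its sum along the bottom side plus its sum along the right side. The first sum is $1$. The other two are the same integer, by symmetry and periodicity. This is impossible.

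So for every large $M$, some edge has labels at least $\delta\asymp m^{-k-1}$ apart. This is alternative 2. ∎

**Proof of Corollary 3.** Given $B$, put $b(\mathbb X,\mathbb Y)=B(\frac12\delta_{\mathbb X}+\frac12\delta_{\mathbb Y})$.

(a) A Hölder map excludes alternative 2. Alternative 1 then gives a cohort within $O(m^{-k-1})$ of some $\delta_{\mathbb X}$ whose barycenter is $\gtrsim1/m$ from $\mathbb X$. Letting $m\to\infty$ bounds the exponent by $1/(k+1)$.

(b) The same argument bounds the exponent on $\mathcal S$ by $1/2$. If $m_0<1$, take $\mathbb X,\mathbb Y\in\mathcal S$ of masses $1$ and $m_0$, and consider the cohorts $(1-i/M)\delta_{\mathbb X}+(i/M)\delta_{\mathbb Y}$. Consecutive cohorts are $O(1/M)$ apart. For some consecutive pair, the squared masses of the outputs differ by at least $(1-m_0^2)/M$. By (1), $D^q\ge\lambda\big||\mu|^2-|\nu|^2\big|$, so the exponent is at most $1/q$. Theorem 1 attains $\alpha$.

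For a Lipschitz encoder $E$ and an exact decoder $\Phi$, the map $P\mapsto\Phi(\int E\,dP)$ is a barycenter map on finitely supported cohorts, with the Hölder exponent of $\Phi$. The bounds just proved use only such cohorts. Conversely, $\mathbb X\mapsto\delta_{\mathbb X}$ is an isometric encoding into signed measures with the Kantorovich–Rubinstein norm, and the map of Theorem 1 decodes it.

(c) Such a map reproduces Dirac cohorts. On the loop, its values $b$ stay within $O(m^{-2})$ of the inputs. For large $m$, alternative 1 fails, so alternative 2 holds. The loop is compact, so the map is discontinuous. ∎
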